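# Fully Substitutable Trading Networks: The Stability of the Shapley Value

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a coalition can gain by leaving a trading network whose surplus is divided by the Shapley value. With fully substitutable preferences, we prove that every coalition receives at least a fraction $1/d$ of its stand-alone value, where $d$ is the largest number of distinct agents on a directed walk. This gives $1/2$ in two-sided markets and $1/d$ in supply chains with $d$ tiers, whatever their size. The constant is best possible for every $d\ge2$. In assignment markets, the exact constant is $3/4$. For each $d$, we also determine the worst-case trade-off between stability and guaranteeing every agent a fraction of her Shapley value. Finally, we find the exact guarantee for a coalition of $k$ out of $n$ agents. It holds in every nonnegative totally balanced game and is attained in a fully substitutable market.

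## 1 Introduction

A stable division of the gains from trade can leave some traders with nothing. Finster, Goldberg, Lock and Tullii (2026) make this precise for the trading networks of Hatfield et al. (2013). An agent who is missing from some efficient allocation earns zero throughout the core, and this can even happen to an agent who belongs to all of them. No selection from the core can help such agents.

The Shapley value does help them, since it pays everyone who adds value to some coalition. Finster et al. set it aside because the cooperative game of a trading network need not be convex, so that the Shapley value can lie outside the core. We ask how far outside it lies. If some coalition could multiply its payoff by an arbitrarily large factor, the rule would be of little use. If the factor is small, fairness costs only a known, bounded amount of stability.

Under full substitutability, we show that the worst-case factor equals the length of the longest supply chain. No assumption is needed on the number of agents, the number of trades per agent, or the scale of valuations.

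### 1.1 Contributions

Call the largest number of distinct agents on a directed walk the *depth* of a network. Our first contribution is Theorem 1: in a fully substitutable market of depth $d$, the Shapley value gives each coalition at least $1/d$ of its stand-alone value. Cycles and parallel trades are allowed, and only the depth of the trades used by the deviating coalition matters. The bound is tight for every $d\ge 2$. Without substitutability, there is no positive guarantee even at depth two.

Our second contribution is the exact trade-off between fairness and stability in these markets (Theorem 2). For $\alpha,\beta\in[0,1]$, one can always give each coalition a fraction $\alpha$ of its value and each agent a fraction $\beta$ of her Shapley value if and only if $\alpha+\beta(1-1/d)\le1$.

Our third contribution concerns small coalitions in arbitrary networks. Theorem 3 gives the exact guarantee for $k$ out of $n$ agents, both for fully substitutable markets and for nonnegative totally balanced games. Its infimum over $n$ is $3/4$ for pairs, $65/108$ for triples, and of order $1/k$ in general. We deduce that the guarantee in assignment markets is $3/4$, and show that this is tight (Theorem 4). No efficient rule defined on all games and satisfying Young's strong monotonicity improves on the constants in Theorems 1, 3 and 4 (Corollary 1).

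### 1.2 Further Related Literature

The Shapley value lies in the core of convex games (Shapley, 1971), average convex games (Sprumont, 1990; Iñarra and Usategui, 1993), and exact assignment games (Hoffmann and Sudhölter, 2007). Van den Brink et al. (2025) study the tension between marginalism and the core in two-sided markets.

The closest predecessors of our results are asymptotic. Aumann and Shapley (1974) relate value and core in non-atomic markets, and Wooders and Zame (1987) place the Shapley value in an $\varepsilon$-core for a broad class of large games. Our bounds apply to finite markets of every size, including those in which one agent is needed for all trade. We know of no earlier sharp multiplicative bound for the Shapley value, even in the assignment game of Shapley and Shubik (1971).

Multiplicative relaxations of the core appear in Faigle and Kern (1993) and Vazirani (2022), where the core may be empty. Qin (2026) studies a trade-off between approximate core stability and envy-freeness up to one item in many-to-one matching.

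Our proofs borrow several tools. We use the integral formula of Owen (1972) and the potential of Hart and Mas-Colell (1989). For two-sided markets, Proposition 2 reflects the known fact that agents on the same side are substitutes (Shapley, 1962; Ausubel and Milgrom, 2002); our proof also covers intermediaries and cycles. Lemma 2 adapts the flow representation of Kalai and Zemel (1982) to bilateral trades. The examples for Theorems 1 and 4 exploit the advantage of the short side in large glove markets (Shapley and Shubik, 1969).

### 1.3 Organization

Section 2 sets out the model and the known facts we use. Section 3 treats depth and the trade-off with fairness. Section 4 treats small coalitions and assignment markets. Proofs not given in full in the text are in Appendix A.

### 1.4 Notation

For a vector $\mathbf x$ and a set $C$, we write $x(C)=\sum_{i\in C}x_i$. The indicator of a statement $E$ is $\mathbb 1[E]$, and $z^+=\max\{z,0\}$.

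## 2 The Trading Network Market

A market $(I,\Omega,v)$ has a set $I$ of $n$ agents and a finite set $\Omega$ of trades. Each trade is an arc from its seller to a different agent, its buyer. Parallel arcs are permitted. For $\Psi\subseteq\Omega$, let $\Psi_i$ be the trades in $\Psi$ that involve $i$. Agent $i$ has quasilinear utility and a valuation $v^i:2^{\Omega_i}\to\mathbb Z\cup\{-\infty\}$ with $v^i(\emptyset)=0$. The welfare of $\Psi$ is $W(\Psi)=\sum_i v^i(\Psi_i)$.

A valuation is *fully substitutable* if it satisfies the gross substitutes condition when purchases and forgone sales are regarded as goods held. Equivalently, it is $M^\natural$-concave when a purchase is coded as $+1$ and a sale as $-1$ (Hatfield et al., 2019). A market is fully substitutable if all its valuations are.

**Definition 1.** The *depth* $d(\Psi)$ of a set of trades is the largest number of distinct agents visited by a directed walk in $(I,\Psi)$. The depth of the market is $d(\Omega)$.

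In an acyclic network, the depth is the number of agents on a longest directed path. A two-sided market, in which nobody both buys and sells, has depth at most two.

### 2.1 The Core and the Shapley Value

A *game* is a function $w:2^I\to\mathbb R$ with $w(\emptyset)=0$. The game of a market is
$$w(C)=\max_{\Psi\subseteq\Omega_C}W(\Psi),$$
where $\Omega_C$ consists of the trades with both parties in $C$. It is nonnegative and monotone. The marginal contribution of $i$ to $T$ is $m_i(T)=w(T)-w(T\setminus\{i\})$, which is zero if $i\notin T$. Agent $i$ is *essential* if $m_i(I)>0$.

**Definition 2.** An *imputation* is a vector $\mathbf x\ge0$ with $x(I)=w(I)$. It is *$\alpha$-stable* if $x(C)\ge\alpha\,w(C)$ for all $C\subseteq I$.

A *core vector of $T$* is a vector $\mathbf x\in\mathbb R^T$ with $x(T)=w(T)$ and $x(S)\ge w(S)$ for all $S\subseteq T$. A game is *totally balanced* if every nonempty $T$ has a core vector. Nonnegative totally balanced games are monotone. Every core vector of $T$ satisfies
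$$x(D)\le w(T)-w(T\setminus D)\qquad\text{for all }D\subseteq T. \tag{1}$$

The Shapley value $\varphi_i$ (Shapley, 1953) is the expected contribution of $i$ on arrival, when agents arrive in uniformly random order. In the game of a market, $\boldsymbol\varphi$ is an imputation. Give the agents independent uniform arrival times in $[0,1]$, and let $R_t$ be the set present at time $t$. Conditioning on the arrival time of $i$ gives Owen's formula,
$$\varphi_i=\int_0^1\mathbb E\,[m_i(R_t\cup\{i\})]\,dt=\int_0^1\mathbb E\,[m_i(R_t)]\,\frac{dt}{t}. \tag{2}$$

**Example 1.** Finster et al. demonstrate non-convexity with two zero-cost sellers and a buyer who wants one unit, valued at $1$. The core gives everything to the buyer. The Shapley value gives $2/3$ to the buyer and $1/6$ to each seller, and is $5/6$-stable.

### 2.2 Properties of Substitutes

We use the following known results (Hatfield et al., 2013, 2019; Murota, 2003, Chapters 6 and 9).

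**Fact 1.** In a fully substitutable market:

1. Deleting trades preserves full substitutability.
2. A competitive equilibrium exists, and its utilities form a core vector. By part 1, the game of the market is therefore totally balanced.
3. Merging a set $U$ of agents preserves full substitutability. The merged valuation is defined on sets $X$ of trades with exactly one party in $U$, by
$$v^U(X)=\max_{\Xi\subseteq\Omega_U}\sum_{i\in U}v^i((X\cup\Xi)_i).$$
In particular, $v^U(\emptyset)=w(U)$.
4. The valuation $f$ of an agent, merged or not, who only buys or only sells is submodular: $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$.

Our constructions use *flow valuations*. Here an agent owns a private directed network with integer arc capacities and weights, and each of her trades is attached to a node. A purchase supplies one unit at its node, and a sale withdraws one. The value of a bundle is the largest weight of an integral flow that balances at every node except one designated ground node. It is $-\infty$ if there is no such flow.

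**Fact 2.** Flow valuations with $v^i(\emptyset)=0$ are fully substitutable.

Examples are buyers with unit demand, sellers with a capacity and a constant unit cost, and intermediaries who must sell as many units as they buy.

## 3 Stability and the Depth of the Network

**Theorem 1.**

1. *In a fully substitutable market, every coalition $C$ and every $\Psi\subseteq\Omega_C$ satisfy*
$$\varphi(C)\ge \frac{W(\Psi)}{d(\Psi)}.$$
*In particular, the Shapley value is $1/d$-stable if the market has depth at most $d$.*
2. *For every $d\ge2$ and $\alpha>1/d$, there is an acyclic, fully substitutable market of depth $d$ in which all agents are essential and the Shapley value is not $\alpha$-stable.*

The difficulty in part 1 is that $\varphi(C)$ depends on the entire market, while $W(\Psi)$ does not. We first remove the dependence on outsiders and then bring in the network.

### 3.1 From Marginal Contributions to Stability

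The Hart–Mas-Colell potential of $C$ can be written as
$$P(C)=\int_0^1\mathbb E\,[w(C\cap R_t)]\,\frac{dt}{t}.$$
It depends only on the subcoalitions of $C$.

**Proposition 1.** *In every totally balanced game, $\varphi(C)\ge P(C)$ for all $C\subseteq I$.*

*Proof.* Let $\mathbf x$ be a core vector of a nonempty set $T$. By (1),
$$\sum_{i\in C}m_i(T)\ge x(C\cap T)\ge w(C\cap T).$$
Both ends are zero if $T=\emptyset$. Take $T=R_t$ and apply (2). ∎

**Proposition 2.** *In a fully substitutable market of depth at most $d$,*
$$\sum_{i\in I}m_i(I)\le d\cdot w(I).$$

*Proof sketch* (full proof in Appendix A.1). We divide the agents into $d$ classes so that no member of a class can reach another member. Fix a class and merge the rest of the network into an upstream agent, who only sells, and a downstream agent, who only buys. Both have submodular valuations. The losses from cutting out the members of the class one at a time therefore sum to at most $w(I)$.

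*Proof of Theorem 1, part 1.* Consider the market with agents $C$ and trades $\Psi$. Let $w'$ be its game and $m'_i$ its marginal contributions. Then $w'\le w$ on subsets of $C$. Each of its submarkets is fully substitutable and has depth at most $d(\Psi)$. The Shapley values of $w'$ sum to $w'(C)$, so (2) and Proposition 2 give
$$
\begin{aligned}
W(\Psi)\le w'(C)&=\int_0^1\mathbb E\Big[\sum_{i\in C}m'_i(C\cap R_t)\Big]\frac{dt}t\\
&\le d(\Psi)\int_0^1\mathbb E\,[w'(C\cap R_t)]\frac{dt}t\;\le\; d(\Psi)\,P(C).
\end{aligned}
$$
Proposition 1 completes the proof. ∎

Part 2 rests on the following family of markets.

**Example 2.** Fix integers $d,r\ge2$. The market $\mathcal M_{d,r}$ has one kind of good and the following agents.

| Agents | Valuation |
|---|---|
| Producer $a_1$ | Sells up to $r^4$ units, at cost $1$ each |
| Intermediaries $a_2,\dots,a_{d-1}$ | Each must sell as many units as she buys, at no cost |
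| Set $B$ of $r^4$ buyers | Each buys at most one unit, valued at $r+1$ |
| Set $F$ of $r^4-r^3$ fringe sellers | Each sells at most one unit, at no cost |

There are $r^4$ parallel trades from $a_j$ to $a_{j+1}$ for each $j\le d-2$. Agent $a_{d-1}$ and each fringe seller have one trade to every buyer. The market is acyclic, has depth $d$, and is fully substitutable by Fact 2.

Let $A=\{a_1,\dots,a_{d-1}\}$. For large $r$, the coalition $A\cup B$ can produce almost the whole market value alone. In a random order, however, the last member of $A$ arrives at expected time $1-1/d$. Until then, the fringe sellers are on the short side of the market and collect almost all the surplus. Appendix A.1 shows that $A\cup B$ is left with a fraction $1/d+o(1)$ of its value.

**Example 3.** Substitutability cannot be dropped from Theorem 1. Modify $\mathcal M_{d,r}$ so that each $a_j$ sells a different component directly to every buyer. The component of $a_1$ costs $1$ to make and the others cost nothing. A buyer has value $r+1$ if she obtains all $d-1$ components or a fringe unit, and value $0$ otherwise. This market is two-sided and has the same game as $\mathcal M_{d,r}$. As $d$ is arbitrary, no $\alpha>0$ works for all two-sided markets.

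### 3.2 The Trade-off between Fairness and Stability

A regulator could tax competitive utilities at rate $\beta$ and return the revenue in proportion to Shapley values. This is the tax of Finster et al. with a different rebate, and like theirs it uses transfers beyond trade prices. In the worst case, no other way of guaranteeing a fraction $\beta$ of the Shapley value is more stable.

**Theorem 2.** *Let $d\ge2$ and $\alpha,\beta\in[0,1]$. Every fully substitutable market of depth at most $d$ has an $\alpha$-stable imputation $\mathbf x\ge\beta\boldsymbol\varphi$ if and only if*
$$\alpha+\beta\Big(1-\frac1d\Big)\le1 .$$
*The condition remains necessary for acyclic markets in which all agents are essential.*

The proof is in Appendix A.1. For instance, in a fully substitutable two-sided market, every agent can receive $2/3$ of her Shapley value while every coalition receives $2/3$ of its stand-alone value.

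## 4 Stability against Small Coalitions

Large deviations are hard to organize, so we next fix the size $k$ of the coalition and leave the network unrestricted. Let $2\le k\le n$, and let $\ell=n-k$ be the number of outsiders. For $0\le o\le\ell$ and $0\le j\le k-1$, put
$$q(o,j)=\binom{\ell}{o}\binom{k-1}{j}\frac{(o+k-1-j)!\,(\ell-o+j)!}{n!}.$$
This is the probability that a given member, on arrival, finds $o$ outsiders present and $j$ fellow members still absent. Define
$$c_{n,k}=\sum_{o=0}^{\ell}\sum_{j=0}^{k-1}\min\{q(o,0),\,q(o,j)\}.$$

### 4.1 The Exact Guarantee

**Theorem 3.** *Let $2\le k\le n$. In every nonnegative totally balanced game with $n$ agents, each coalition $C$ of size $k$ satisfies $\varphi(C)\ge c_{n,k}\,w(C)$. Equality holds, with $w(C)>0$, for some coalition of size $k$ in some fully substitutable market with $n$ agents.*

*Proof sketch* (full proof in Appendix A.2). Removing $j$ random members of $C$ from any superset of $C$ destroys an expected value of at least $(j/k)\,w(C)$. We minimize $\varphi(C)$ subject only to these inequalities and monotonicity. The minimum is attained by the pointwise minimum of two convex games, which we then realize by a market with cycles and parallel trades.

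We have $c_{3,2}=5/6$, so Example 1 is a worst case for three agents. To obtain a guarantee independent of $n$, let
$$b_j(t)=\binom{k-1}{j}(1-t)^jt^{k-1-j},\qquad c_k=\sum_{j=0}^{k-1}\int_0^1\min\{b_0(t),b_j(t)\}\,dt .$$
Direct integration gives $c_2=3/4$ and $c_3=65/108$.

**Proposition 3.** *For $k\ge2$, we have $c_{n,k}\ge c_k$ for all $n\ge k$, and $c_{n,k}\to c_k$ as $n\to\infty$. Moreover, $1/k\le c_k\le(2+e)/k$.*

### 4.2 Assignment Markets

An *assignment market* is a two-sided market in which each agent can carry out at most one trade. Such markets are fully substitutable, and every allocation of finite welfare splits into pairs.

**Theorem 4.** *The Shapley value of every assignment market is $3/4$-stable. No larger constant is valid, even if every trade has surplus $1$.*

The proof is in Appendix A.2. The market $\mathcal M_{2,r}$ differs from an assignment market only in having one seller with a large capacity. A single such agent thus lowers the guarantee from $3/4$ to $1/2$.

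### 4.3 Other Sharing Rules

A *sharing rule* $\psi$ assigns to every game $w$ a vector with sum $w(I)$. It is *strongly monotone* if an agent's payoff cannot fall when all her marginal contributions weakly rise. Examples include all weighted Shapley values with weights fixed in advance. Young (1985) proved that the Shapley value is the only strongly monotone sharing rule that is invariant under permutations of the agents.

**Corollary 1.** *No strongly monotone sharing rule guarantees coalitions a larger fraction of their value than the Shapley value does in any of these settings: fully substitutable markets of depth at most $d$; coalitions of size $k$ in fully substitutable markets with $n$ agents; assignment markets.*

*Proof.* For a permutation $\pi$ of $I$, define $\pi w$ by $(\pi w)(\pi T)=w(T)$. The rule
$$\bar\psi_i(w)=\frac1{n!}\sum_\pi\psi_{\pi(i)}(\pi w)$$
is a strongly monotone sharing rule and is invariant under permutations. Hence $\bar\psi=\varphi$. Each setting is closed under permuting agents, so any guarantee of $\psi$ passes to $\bar\psi$. ∎

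## 5 Conclusion

In fully substitutable markets, the Shapley value can fail to lie in the core, but a coalition can multiply its payoff by at most the depth of the trades it uses. Short supply chains therefore permit a division that is fair and approximately stable.

Two questions remain open. Example 2 uses parallel trades when $d\ge3$, and we have not determined the constants for networks without them. It would also be interesting to find the analogue of Theorem 2 in which fairness is measured by the marginal contributions $m_i(I)$.

## Appendix A: Proofs

### A.1 Proofs of Section 3

A *component* means a strongly connected component of $(I,\Omega)$.

**Lemma 1.** *In a fully substitutable market, let $K_1,\dots,K_p$ be distinct components, none reachable from another. Then*
$$\sum_{j=1}^p\big(w(I)-w(I\setminus K_j)\big)\le w(I).$$

**Proof.** Put $K=\bigcup_jK_j$. Let $U$ be the set of agents outside $K$ from which $K$ is reachable, and let $D=I\setminus(U\cup K)$.

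No trade goes from $D$ to $U\cup K$, and none joins two different $K_j$. No trade goes from $K_j$ to an agent $u\in U$ either. Indeed, $u$ reaches some $K_l$, which would force $l=j$ and hence $u\in K_j$. So trades between these blocks go only from $U$ to $K$, from $K$ to $D$, or from $U$ to $D$.

The merged agent $U$ therefore only sells, and the merged agent $D$ only buys. By Fact 1, $f=v^U$ and $g=v^D$ are submodular, with $f(\emptyset),g(\emptyset)\ge0$. (An empty block has the zero valuation.)

Fix an efficient allocation $\Phi$. For $1\le j\le p$, let $X_j$ be its trades from $U$ to $K_j$, let $Y_j$ be its trades from $K_j$ to $D$, and put $\gamma_j=\sum_{i\in K_j}v^i(\Phi_i)$. Let $X_0=Y_0$ be its trades from $U$ to $D$, and put $\gamma_0=0$. Write $X=\bigcup_{j=0}^pX_j$ and $Y=\bigcup_{j=0}^pY_j$. Since $\Phi$ is efficient, its trades inside $U$ and inside $D$ are optimal given $X$ and $Y$. Hence
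$$w(I)=f(X)+g(Y)+\sum_{j=0}^p\gamma_j .$$
As $f(X)$ and $f(\emptyset)$ are finite, submodularity makes $f$ finite on all subsets of $X$. Likewise, $g$ is finite on all subsets of $Y$.

For $0\le j\le p$, remove $X_j\cup Y_j$ from $\Phi$, together with the trades inside $K_j$ if $j\ge1$. Then reoptimize inside $U$ and inside $D$. The resulting allocation has welfare
$$W_j=f(X\setminus X_j)+g(Y\setminus Y_j)+\sum_{l\ne j}\gamma_l .$$
We have $W_0\le w(I)$. For $j\geq 1$, the allocation does not involve $K_j$, so $W_j\le w(I\setminus K_j)$.

The sets $X_j$ are disjoint, so submodularity gives
$$f(X)-f(X\setminus X_j)\le f(X_0\cup\dots\cup X_j)-f(X_0\cup\dots\cup X_{j-1}).$$
The right-hand sides sum to $f(X)-f(\emptyset)\le f(X)$. The same argument applies to $g$. Therefore
$$\sum_{j=1}^p\big(w(I)-w(I\setminus K_j)\big)\le\sum_{j=0}^p\big(w(I)-W_j\big)\le f(X)+g(Y)+\sum_{j=0}^p\gamma_j=w(I).\qquad∎$$

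**Proof of Proposition 2.** We label agents by height, as in Mirsky (1971). For a component $K$, let $h(K)$ be the largest number of distinct agents on a walk ending in $K$. Then $|K|\le h(K)\le d$. Suppose a different component $K'$ is reachable from $K$. A walk ending in $K$ avoids $K'$ and can be extended to visit all of $K'$. Thus $h(K')\ge h(K)+|K'|$.

Give the agents of each component $K$ the distinct labels $h(K)-|K|+1,\dots,h(K)$. All labels lie in $\{1,\dots,d\}$. Agents with the same label belong to distinct components, none reachable from another. For $i\in K$, monotonicity gives $m_i(I)\le w(I)-w(I\setminus K)$. By Lemma 1, the marginal contributions of the agents with any one label sum to at most $w(I)$. Summing over the labels proves the claim. ∎

**Proof of Theorem 1, part 2.** Consider $\mathcal M_{d,r}$. A coalition $T$ with $y$ buyers and $z$ fringe sellers has value
$$w(T)=(r+1)\min\{y,z\}+r\,(y-z)^+\,\mathbb 1[A\subseteq T].$$
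It follows that every agent is essential, and that
$$w(A\cup B)=r^5,\qquad w(I)\le r^5+r^4. \tag{3}$$

Suppose a given fringe seller arrives at time $t>0$, and finds $y$ buyers and $z$ other fringe sellers present. Her contribution is nonnegative. It equals $r+1$ if $A$ is incomplete and $y>z$. These two events are independent, and the first has probability $1-t^{d-1}$.

The difference $y-z$ has mean at least $tr^3$ and variance at most $r^4$. By Chebyshev's inequality, $\Pr[y\le z]\le1/(t^2r^2)$. Thus (2) and dominated convergence give, as $r\to\infty$,
$$\varphi(F)\ge(r^4-r^3)(r+1)\int_0^1(1-t^{d-1})\Big(1-\frac1{t^2r^2}\Big)^{+}dt=\Big(1-\frac1d-o(1)\Big)r^5. \tag{4}$$
Since $\varphi(A\cup B)=w(I)-\varphi(F)$, equations (3) and (4) yield
$$\varphi(A\cup B)\le\big(1/d+o(1)\big)\,w(A\cup B).\qquad∎$$

**Proof of Theorem 2.** Suppose the inequality holds. Take a core vector $\mathbf u$ of $I$ and put $\mathbf x=(1-\beta)\mathbf u+\beta\boldsymbol\varphi$. This is an imputation, and $\mathbf x\ge\beta\boldsymbol\varphi$ because $\mathbf u\ge0$. By Theorem 1,
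$$x(C)\ge(1-\beta+\beta/d)\,w(C)\ge\alpha\, w(C).$$

Conversely, let $\mathbf x\ge\beta\boldsymbol\varphi$ be an $\alpha$-stable imputation of $\mathcal M_{d,r}$. Then
$$\alpha\,w(A\cup B)+\beta\,\varphi(F)\le x(I)=w(I).$$
Divide by $r^5$, apply (3) and (4), and let $r\to\infty$. ∎

### A.2 Proofs of Section 4

**Lemma 2.** *Let $w$ be an integer-valued, totally balanced game with $w(\{i\})=0$ for all $i$. Some positive multiple of $w$ is the game of a fully substitutable market on the same agents.*

**Proof.** Core vectors are nonnegative, so $w$ is nonnegative and monotone. For each nonempty $T$, choose a rational core vector of $T$, and extend it by the entry $w(I)$ for each agent outside $T$. After scaling $w$, we obtain vectors $\mathbf a^1,\dots,\mathbf a^p\in\mathbb Z_{\ge0}^I$ with
$$w(S)=\min_{1\le s\le p}a^s(S)\qquad\text{for all }S\subseteq I.$$

Following Kalai and Zemel, we read these vectors as capacities for $p$ successive production stages. For each ordered pair of distinct agents and each $s<p$, create $w(I)$ parallel trades of type $s$. Agent $i$ values a bundle at the maximum of $z^i_p$ over integers $0\le z^i_s\le a^s_i$, $1\le s\le p$, subject to
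$$z^i_s-z^i_{s+1}=(\text{sales of type }s)-(\text{purchases of type }s)\qquad(s<p).$$
The value is $-\infty$ if there is no solution. This is a flow valuation on a directed cycle of $p$ arcs through the ground node. It gives the empty bundle the value $\min_s a^s_i=w(\{i\})=0$. By Fact 2, the market is fully substitutable.

In any allocation of finite welfare among $S$, sales and purchases of each type cancel. So $\sum_{i\in S}z^i_s$ does not depend on $s$, and welfare is at most $\min_sa^s(S)=w(S)$.

Conversely, for each $s$ choose integers $0\le z^i_s\le a^s_i$, $i\in S$, with sum $w(S)$. After each stage $s<p$, ship units from agents with $z^i_s>z^i_{s+1}$ to agents with $z^i_s<z^i_{s+1}$. At most $w(S)\le w(I)$ units move, so there are enough trades. This attains welfare $w(S)$. ∎

**Proof of Theorem 3.** For $j\le k-2$,
$$\frac{q(o,j+1)}{q(o,j)}=\frac{k-1-j}{o+k-1-j}\cdot\frac{\ell-o+j+1}{j+1}. \tag{5}$$
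Both factors are nonincreasing in $j$, so $q(o,\cdot)$ is unimodal. This has two consequences.

- The numbers $\rho(o,j)=\min\{q(o,0),q(o,j)\}$ are nonincreasing in $j$. We set $\rho(o,k)=0$.
- The indices $j$ with $q(o,j)\ge q(o,0)$ form an interval $\{0,\dots,L(o)-1\}$, where $1\le L(o)\le k$. By (5), $L(0)=k$.

Fix $C$ of size $k$. Let $\bar w(o,j)$ be the average of $w(T)$ over the sets $T$ that contain exactly $o$ outsiders and omit exactly $j$ members of $C$. Put $\delta(o,j)=\bar w(o,j)-\bar w(o,j+1)$.

Choose a member of $C$ uniformly at random. Condition on her finding $o$ outsiders present and $j$ fellow members absent. The sets present just before and just after her arrival are then uniform among those averaged in $\bar w(o,j+1)$ and $\bar w(o,j)$, respectively. Hence
$$\varphi(C)=k\sum_{o=0}^\ell\sum_{j=0}^{k-1}q(o,j)\,\delta(o,j). \tag{6}$$

*The bound.* Monotonicity gives $\delta\ge0$. Let $T\supseteq C$, and let $\mathbf x$ be a core vector of $T$. The average of $x(D)$ over subsets $D\subseteq C$ of size $j+1$ is $\frac{j+1}{k}x(C)\ge\frac{j+1}kw(C)$. Averaging (1) over these $D$, and over all such $T$ with $o$ outsiders, gives
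$$\sum_{s=0}^{j}\delta(o,s)=\bar w(o,0)-\bar w(o,j+1)\ge\frac{j+1}{k}\,w(C).$$
We now use $q\ge\rho$ and sum by parts:
$$
\begin{aligned}
\sum_{j=0}^{k-1}q(o,j)\,\delta(o,j)&\ge\sum_{j=0}^{k-1}\big(\rho(o,j)-\rho(o,j+1)\big)\sum_{s=0}^j\delta(o,s)\\
&\ge\frac{w(C)}k\sum_{j=0}^{k-1}(j+1)\big(\rho(o,j)-\rho(o,j+1)\big)=\frac{w(C)}k\sum_{j=0}^{k-1}\rho(o,j).
\end{aligned}
$$
Substituting into (6) proves $\varphi(C)\ge c_{n,k}\,w(C)$.

*Equality.* For a coalition $T$, write $o=|T\setminus C|$, and define
$$
\begin{aligned}
w_1(T)&=|T\cap C|+k\,o(o-1),\\
w_2(T)&=k\,\mathbb 1[C\subseteq T]+k-L(o)+k\,o(o-1).
\end{aligned}
$$
Both functions vanish on $\emptyset$, since $L(0)=k$. The second differences of $k\,o(o-1)$ equal $2k$, and those of $-L(o)$ exceed $-2k$. So each function is the sum of a convex function of $o$ and a supermodular function of $T\cap C$. Both games are therefore convex, and hence totally balanced (Shapley, 1971).

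Let $w=\min\{w_1,w_2\}$. For each $T$, a core vector of whichever game attains the minimum at $T$ is also a core vector for $w$. So $w$ is totally balanced. It vanishes on singletons, because $w_2=0$ on each single member of $C$ and $w_1=0$ on each single outsider. Also $w(C)=k$.

Apart from the term $k\,o(o-1)$, a set omitting $j$ members of $C$ has value $k$ if $j=0$, and $k-\max\{j,L(o)\}$ otherwise. Thus
$$\delta(o,j)=\begin{cases}L(o)&\text{if }j=0,\\ 0&\text{if }1\le j<L(o),\\ 1&\text{if }j\ge L(o).\end{cases}$$
By (6),
$$\varphi(C)=k\sum_{o=0}^\ell\Big(L(o)\,q(o,0)+\sum_{j\ge L(o)}q(o,j)\Big)=k\,c_{n,k}=c_{n,k}\,w(C).$$
Lemma 2 realizes a multiple of $w$ by a fully substitutable market, and scaling preserves this equality. ∎

**Proof of Proposition 3.** The beta integral gives
$$q(o,j)=\int_0^1\binom\ell o t^o(1-t)^{\ell-o}\,b_j(t)\,dt .$$
A minimum of two integrals is at least the integral of the minimum. Summing over $o$ and $j$ gives $c_{n,k}\ge c_k$.

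The same formula reads $q(o,j)=\mathbb E[b_j(Z_o)]/(\ell+1)$, where $Z_o$ has the beta distribution with parameters $o+1$ and $\ell-o+1$. The mean of $Z_o$ lies in $[\frac{o}{\ell+1},\frac{o+1}{\ell+1}]$, and its variance is at most $1/(4\ell+12)$. For fixed $k$, the functions $b_j$ are Lipschitz. So $c_{n,k}$ differs by $O(\ell^{-1/2})$ from a Riemann sum for $c_k$, which proves convergence.

The term $j=0$ gives $c_k\ge1/k$. For the upper bound, put $u=(k-1)(1-t)/t$. Then $b_j/b_0\le u^j/j!\le e^{eu-j}$, and so
$$\sum_{j=0}^{k-1}\min\{1,b_j/b_0\}\le1+\int_0^\infty\min\{1,e^{eu-s}\}\,ds=2+eu.$$
Since $\int_0^1b_0\,dt=\int_0^1u\,b_0\,dt=1/k$, we obtain $c_k\le(2+e)/k$. ∎

**Proof of Theorem 4.** An optimal allocation for a coalition $C$ is a matching. By Theorem 3 and Proposition 3, each matched pair receives at least $c_2=3/4$ of its surplus. The remaining members have nonnegative Shapley values. Hence $\varphi(C)\ge\frac34w(C)$.

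For tightness, take a buyer $b$ and a seller $a$ who can trade only with $b$. Add $r$ pool sellers and $2r$ pool buyers. Each pool seller can trade with $b$ and with every pool buyer. Each pool buyer also has a private seller, who has no other partner. Every trade has surplus $1$, so the value of a coalition is the size of its largest matching.

Let $T$ be a set of agents other than $a$ and $b$. Suppose it contains $z$ pool sellers, $p$ pool buyers together with their private sellers, and $y$ pool buyers without them. An agent with exactly one available partner is matched to that partner in some largest matching. Applying this repeatedly gives
$$
\begin{aligned}
w(T)=w(T\cup\{a\})&=p+\min\{z,y\},\\
w(T\cup\{b\})&=w(T)+\mathbb 1[z>y],\\
w(T\cup\{a,b\})&=w(T)+1.
\end{aligned}
$$
If $z\le y$, each of $a$ and $b$ contributes $1$ exactly when the other is present. If $z>y$, then $b$ contributes $1$ and $a$ contributes $0$. Taking $T=R_t\setminus\{a,b\}$ in (2), we find
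$$\varphi_a+\varphi_b=\int_0^1\big(2t\,\Pr[z\le y]+\Pr[z>y]\big)\,dt.$$

As $r\to\infty$, we have $z/r\to t$ and $y/r\to2t(1-t)$ in probability. So $\Pr[z>y]$ tends to $0$ for $0<t<1/2$, and to $1$ for $t>1/2$. By dominated convergence,
$$\varphi_a+\varphi_b\longrightarrow\int_0^{1/2}2t\,dt+\frac12=\frac34,$$
while $w(\{a,b\})=1$. ∎
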